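\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\naf}{\mathop{\mathsf{not}}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\ex}{\mathsf{ex}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\countop}{\mathsf{count}}

\title{A Size Hierarchy for Stratified Rule Bases\\ under Incomplete Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stratified rule base is evaluated in stages separated by barriers.  Its
dependency graph shows how many barriers the rules need as written.  This
paper determines the worst-case cost of going below that number by rewriting.
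We consider ground stratified programs, allow arbitrary auxiliary atoms, and
require the four-valued value of the goal to be preserved on incomplete
evidence.  Every program of size $N$ has an equivalent with $d\leq N$ strata
and size $O(N^2/d)$.  For $d\leq N^{1-\varepsilon}$, some programs require
size $N^{2-o(1)}/d$.  For every fixed $k\geq2$, explicit programs with $k$
strata require size $N^{2-o(1)}$ as soon as one stratum is removed.  The lower
bounds are unconditional.  They also hold for \textsc{Monir} rule bases whose
goal reads the evidence only through an even number of upper-bound tests.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A compliance rule base is often run before all evidence has arrived.  If it
combines recursion with exceptions, it is run in stages: an exception may be
declared absent only after the rules that could derive it have finished.
Yang, Wu, and Ji~\cite{monir} make these barriers explicit in the four-valued
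language \textsc{Monir} and compute the ranking with the fewest barriers for a
given rule base.  That ranking is optimal for the rules as written.  An
intermediate representation can also be rewritten, however.  This raises the
question of whether a barrier is inherent in a standard or is an artifact of
its encoding.

For programs with variables, stratification~\cite{abw} has been studied
through expressive power~\cite{kolaitis}.  Ground programs can always be
unrolled into one stratum, so only size can separate their levels.  The
conditional lower bound of Lifschitz and Razborov~\cite{lr} concerns
translations without auxiliary atoms.  With auxiliary atoms, the question is
one about stratified cyclic circuits~\cite{abms}.  Rivest~\cite{rivest} showed
that cycles can save a constant factor in monotone circuits.  The
approximation method gives lower bounds for circuits with a single fixed
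point; see Cavalar and Oliveira~\cite{co}.  Eppstein~\cite{eppstein} and
Atalig et al.~\cite{atalig} proved that shortest-path relaxations are costly
when their order is fixed or only partly adaptive, in models that cannot
compute other intermediate functions.  None of these results compares $k$
recursive stages with $k-1$.

Our hard programs have $k$ layers of reachability, each producing exceptions
to the layer above.  Under incomplete evidence, positive support in a
recursive stratum is a least fixed point and negative support is a greatest
fixed point.  We hide long paths for the odd layers in accepted inputs and for
the even layers in rejected inputs.  We then approximate a competing program
twice, once from each side.  A fixed point of the wrong kind for a layer
becomes a short list of updates whose order is independent of the path in that
layer.  Such a list cannot follow the path.  A small program must therefore
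supply fixed points of the right kinds, in the right order.

There are two main results.
\begin{enumerate}
\item A trade-off for ground stratified programs, with equivalence on
incomplete evidence.  In the worst case, a program of size $N$ needs size
$N^{2-o(1)}/d$ when rewritten with $d\leq N^{1-\varepsilon}$ strata, and
$O(N^2/d)$ always suffices.  For fixed $k$, passing from $k$ strata to $k-1$
can already cost $N^{2-o(1)}$ (Corollary~\ref{cor:tradeoff}).
\item The same hierarchy for the least-barrier ranking of \textsc{Monir},
among rule bases whose goal reads the evidence only through an even number of
upper-bound tests (Theorem~\ref{thm:monir}).  This syntactic condition ensures
that further evidence never retracts the goal.
\end{enumerate}
Both lower bounds follow from Theorem~\ref{thm:main}, a hierarchy theorem for
monotone circuits with successive least and greatest fixed points.

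We prove no lower bound for rewritings that need only be correct on complete
evidence, or for \textsc{Monir} rule bases without the parity condition.
Heath's simulation of random-access machines by cyclic circuits with
polylogarithmic overhead~\cite{heath} indicates that a comparable bound should
not be expected there.

\section{Preliminaries}
\label{sec:preliminaries}

This section defines the evaluation of stratified programs on four-valued
evidence and reduces it to monotone circuits.

\subsection{Four-Valued Evidence and Stratified Programs}

A \emph{program} $\Pi$ over a set $X$ of \emph{evidence atoms} is a finite set
of ground rules $p\leftarrow l_1,\ldots,l_m$.  Here $p\notin X$, and each $l_i$
is an atom $q$ or a negated atom $\naf q$.  One non-evidence atom is called
$\goal$.  The size $|\Pi|$ is the number of atom occurrences.  We assume that
every non-evidence atom heads a rule, adding $p\leftarrow p$ if necessary.

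The program \emph{has $d$ strata} if its non-evidence atoms can be given
levels in $\{1,\ldots,d\}$ so that no body atom is above its head and every
negated atom is strictly below its head.  Evidence atoms have level $0$ and
may be negated freely.

\begin{definition}[Support evaluation]
\label{def:support}
\emph{Evidence} is a set $S\subseteq\{+,-\}\times X$.  It determines two sets
of atoms $T$ and $U$.  On $X$, put $x\in T$ iff $(+,x)\in S$, and $x\in U$ iff
$(-,x)\notin S$.  Level by level, extend $T$ to the least set closed under the
rules of that level, reading $q$ as $q\in T$ and $\naf q$ as $q\notin U$.
Extend $U$ in the same way, reading $q$ as $q\in U$ and $\naf q$ as
$q\notin T$.  An atom has \emph{positive support} if it is in $T$, and
\emph{negative support} if it is not in $U$.
\end{definition}

This is the usual four-valued form of the well-founded
semantics~\cite{vgrs,fitting}.  Two programs are \emph{equivalent} if they
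give $\goal$ the same supports under all evidence.  Our lower bounds use less
than equivalence.  For $\xi\in\{0,1\}^X$, put $f_\Pi(\xi)=1$ iff $\goal$ has
positive support under $\{(+,x)\mid\xi_x=1\}$.  The function $f_\Pi$ is
monotone, and it involves no conflicting evidence.

Following Kunen~\cite{kunen}, call a program \emph{signed} if its atoms can be
given signs as follows: $\goal$ and all evidence atoms are positive, unnegated
body atoms have the sign of their head, and negated ones have the opposite
sign.  In that case, induction on levels shows that the two-valued model with
true evidence atoms $T\cap X$ agrees with $T$ on positive atoms and with $U$
on negative atoms.  Thus $f_\Pi$ is the ordinary meaning of a signed program.
On conflict-free evidence, its goal has positive support exactly when the goal
holds under every completion.

\subsection{Staged Circuits}

\begin{definition}[Staged circuits]
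A \emph{staged circuit} is a finite directed graph of gates, one of which is
the output.  A \emph{leaf} carries a variable or a constant.  Every other gate
is an $\wedge$ or an $\vee$ and has edges to its two children.  A
\emph{component} is a strongly connected component that contains a cycle.
Each component is labelled $\mu$ or $\nu$.  Non-leaf gates outside components
are \emph{plain}.

Evaluation proceeds children first.  A $\mu$-component takes the least
solution of its gate equations, and a $\nu$-component takes the greatest.  The
\emph{size} is the number of gates.  The \emph{alternation} is the greatest
length of a sequence of components in which labels alternate and each
component is reachable from the preceding one.
\end{definition}

\begin{lemma}[Support circuit]
\label{lem:circuit}
If $\Pi$ has $d$ strata, then $f_\Pi$ has a staged circuit of size $O(|\Pi|)$
and alternation at most $d$.
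\end{lemma}

\begin{proof}
Let $p^+$ express $p\in T$, let $p^-$ express $p\notin U$, and put
$(\naf q)^\pm=q^\mp$.  For $x\in X$, set $x^+=\xi_x$ and $x^-=0$.  For other
atoms, expand the equations
\[
p^+=\bigvee_{p\leftarrow l_1,\ldots,l_m}\ \bigwedge_i l_i^+,
\qquad
p^-=\bigwedge_{p\leftarrow l_1,\ldots,l_m}\ \bigvee_i l_i^-
\]
into binary gates.  At each level, Definition~\ref{def:support} takes the
least solution of the $+$ equations and the greatest solution of the $-$
equations.  These solutions can be computed component by component, so label
the components $\mu$ and $\nu$, respectively.  A path changes between $+$ and
$-$ only at a negated atom, where the level drops.
\end{proof}

\section{Layered Exception Programs}
\label{sec:programs}

This section defines the hard programs and develops the tools for the lower
bound.  Fix an integer $c\geq1$.  Throughout, $n=2^b$ is sufficiently large in
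terms of $c$, and $1\leq k\leq n^c$.  The letter $Q$ denotes a factor
$2^{O(b^{2/3})}=n^{o(1)}$.  Its constant depends only on $c$ and may change
between occurrences.  Intervals are intervals of integers.

\subsection{Rules and Notation}

Put $R=6b^3$, $K=2^{\lceil b^{2/3}\rceil}$, and
$V=\{0,1\}^b\times[1,R]\times[1,K]$.  The first coordinate of a vertex is its
\emph{base}.  For distinct $u,v\in V$ there is an edge $(u,v)$ if the base of
$v$ arises from that of $u$ by deleting the first bit and appending a bit.
There is also an edge from every $u\in V$ to a sink $\bot$.

For an evidence atom $x$, let $\langle x\rangle_j$ be $x$ for odd $j$ and
$\naf x$ for even $j$.

\begin{definition}[Layered exception program]
The program $\Pi_{n,k}$ has the following rules, where $e=(u,v)$ ranges over
the edges and $o$ ranges over $V$.  The atoms named $x_j$ are its evidence
atoms.
\[
\begin{aligned}
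\goal&\leftarrow x_0(o),\ r_1(o)
 &&\text{for $o$ with base $0^b$},\\
r_j(\bot)&\leftarrow
 &&\text{for $1\leq j\leq k$},\\
r_j(u)&\leftarrow r_j(v),\ \naf\ex_j(e)
 &&\text{for $1\leq j<k$},\\
\ex_j(e)&\leftarrow\langle x_j(e,o)\rangle_{j+1},\ r_{j+1}(o)
 &&\text{for $1\leq j<k$ and $o$ with the base of $u$},\\
r_k(u)&\leftarrow r_k(v),\ \langle x_k(e)\rangle_k .
\end{aligned}
\]
Write $f_{n,k}$ for $f_{\Pi_{n,k}}$.
\end{definition}

Thus layer $j$ computes reachability of the sink along edges that have no
exception, and layer $j+1$ produces the exceptions.  Give $r_j$ and
$\ex_{j-1}$ level $k+1-j$ and sign $(-1)^{j+1}$, treating $\goal$ as $\ex_0$.
This shows that $\Pi_{n,k}$ is signed and has $k$ strata.  Each stratum has
size $O(n(RK)^3)\leq nQ$.

\subsection{Paths and Test Evidence}

Put $\ell=nb^3$.  A string of $\ell+b-1$ bits defines a \emph{walk}
$\omega_1,\ldots,\omega_\ell$, where $\omega_a$ consists of bits
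$a,\ldots,a+b-1$.  The walk is \emph{regular} if every element of $\{0,1\}^b$
occurs at most $R$ times, and occurs at least once among the first $\ell-n$
positions.

A uniformly random walk is regular with probability at least $1/2$.  Indeed,
each residue class of positions modulo $b$ carries $nb^2$ independent uniform
bases.  A given base is missed in the first $\ell-n$ positions with
probability at most $\exp(-b^2/2)$.  It occurs at least $6b^2$ times in a
given class with probability at most
$\binom{nb^2}{6b^2}n^{-6b^2}\leq2^{-6b^2}$.  A union bound gives the claim.
Consequently, conditioning on regularity at most doubles any probability.

\begin{definition}[Random paths]
\label{def:paths}
A \emph{random path} is obtained from a uniformly random regular walk as
follows.  If position $a$ is the $i$th occurrence of $\omega_a$, the vertex at
that position is $(\omega_a,i,\sigma_a)$.  The $\sigma_a\in[1,K]$ are
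independent and uniform.  After position $\ell$, the path takes the edge to
$\bot$.  An \emph{entry} is the first vertex of the path with a given base.
\end{definition}

The vertices of such a path are distinct.  Each layer $j$ receives a path
$P_j$, with walk $\omega_{j,1},\ldots,\omega_{j,\ell}$.  Write
$p_j(\omega)\leq\ell-n$ for the position of its entry with base $\omega$.  Each
layer also receives a colouring $y_j:V\to\{0,1\}$, extended by $y_j(\bot)=0$.
The colouring \emph{cuts} $(u,v)$ if $y_j(u)=1$ and $y_j(v)=0$.  Testing paths
against colourings goes back to Karchmer and Wigderson~\cite{kw}.  Here the
two roles are exchanged at every layer.

There are two players.  Alice \emph{owns} the odd layers, the $\vee$-gates,
and the $\mu$-components.  Bob owns the even layers, the $\wedge$-gates, and
the $\nu$-components.  A player holds the paths of the owned layers and the
colourings of the other layers.  On a given input, Alice \emph{wins} an
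evidence atom or gate if its value is $1$, and Bob wins it if its value is
$0$.

\begin{definition}[Test evidence]
\label{def:tests}
Each player has a separate \emph{test input} in $\{0,1\}^X$.  In that input,
the player wins exactly the atoms specified below.  Bob counts as the owner of
layer $0$.
\[
\begin{array}{l|l|l}
\text{atom}&\text{input of the owner of layer $j$}
 &\text{input of the other player}\\
\hline
x_0(o)&y_1(o)=0&\text{$o$ is an entry of $P_1$}\\
x_j(e,o)&\text{$e\in P_j$ and $y_{j+1}(o)=0$}
 &\text{$y_j$ cuts $e$ and $o$ is an entry of $P_{j+1}$}\\
x_k(e)&e\in P_k&\text{$y_k$ cuts $e$}
\end{array}
\]
\end{definition}

A test input depends only on the paths and colourings held by its player.

\begin{lemma}[Values on test evidence]
\label{lem:tests}
The function $f_{n,k}$ is $1$ on Alice's test inputs and $0$ on Bob's.
\end{lemma}

\begin{proof}
Fix a player and consider the two-valued model on that player's input.  We
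show by downward induction on $j$ that $r_j$ holds along $P_j$ if the player
owns layer $j$, and otherwise fails wherever $y_j=1$.  It suffices to show
that all edges of $P_j$ are usable in the first case, and that no cut edge is
usable in the second.

For $j=k$ this is the last row of the table.  Let $j<k$.  Suppose the player
owns layer $j$ and $e\in P_j$.  Every rule for $\ex_j(e)$ has a false body: its
evidence literal is false if $y_{j+1}(o)=0$, and $r_{j+1}(o)$ is false
otherwise.  Suppose instead that the player owns layer $j+1$ and $y_j$ cuts
$e$.  Then the rule for $\ex_j(e)$ in which $o$ is an entry of $P_{j+1}$ has a
true body.  The same two arguments, applied to the rules for $\goal$, give the
lemma.
\end{proof}

\subsection{Approximate Staged Evaluation}
\label{subsec:approx}

For the rest of this section, fix a staged circuit for $f_{n,k}$ of size
$s\leq n^{c+2}$.  Put
\[
w=2(c+3)\lceil b^{1/3}\rceil,\qquad q=2^wb^2,\qquad h=3w(3qw)^w .
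\]
Then $h\leq Q$.  In this subsection we also fix a player and that player's
paths.  The test input is then a function of the player's colours $y_j(u)$,
which we treat as independent uniform Boolean variables.

We use the closed families of Razborov~\cite{razborov} and Alon and
Boppana~\cite{ab}.  The aim, as in dag-like lifting~\cite{ggks}, is to make
each gate depend on few variables.

\begin{definition}[Closed families]
A \emph{term} is an assignment to at most $w$ variables, viewed as a set of
literals.  A \emph{sunflower} with \emph{core} $\theta$ consists of $q$ terms
$\theta\cup\theta_1,\ldots,\theta\cup\theta_q$, where the $\theta_i$ are
nonempty and use pairwise disjoint sets of variables outside $\theta$.  A
family of terms is \emph{closed} if it contains every term that extends a
member, and the core of every sunflower of members.  The least closed family
containing $F$ is denoted by $\cl(F)$.  A partial or total assignment
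\emph{avoids} $F$ if it extends no member of $F$.
\end{definition}

We attach to each gate a closed family of terms that almost surely make the
player lose the gate.

\begin{definition}[Approximate evaluation]
\label{def:approx}
For a leaf $g$, let $F_g$ be the closure of the family of terms that force the
player to lose $g$.  A gate $g$ with children $g_1,g_2$ has the equation
\[
F_g=\begin{cases}
F_{g_1}\cap F_{g_2}&\text{if the player owns $g$},\\
\cl(F_{g_1}\cup F_{g_2})&\text{otherwise}.
\end{cases}
\]
An \emph{update} assigns the right side to $F_g$.  Process the circuit children
first, breaking ties by a fixed ordering of the gates.  Update each plain gate
once.  In a component owned by the player, start every gate at the family of
all terms.  In any other component, start at $\emptyset$.  Then repeatedly
update a gate whose equation fails, until all equations of the component hold.

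The \emph{catalogue} of $g$ is the set of terms that are minimal in at least
one of the values taken by $F_g$.  The variables in the catalogue are the
\emph{marks} of $g$.
\end{definition}

Both operations are monotone and preserve closedness.  The values of $F_g$
therefore form a chain, and the process terminates.

\begin{lemma}[Bounded histories]
\label{lem:history}
Every catalogue has at most $(3qw)^w$ terms.  Every gate is updated at most
$h$ times, and a gate and its children together have at most $h$ marks.
\end{lemma}

\begin{proof}
Suppose that a catalogue contains a sunflower.  For each of its members,
choose a value of $F_g$ in which that member is minimal.  The largest chosen
value contains the whole sunflower, and hence its core.  This contradicts the
minimality of the corresponding member.

We now use the argument of Erd\H{o}s and Rado~\cite{er}.  Let $\varphi(i)$ be
the greatest size of a sunflower-free family of terms with at most $i$
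variables each.  In such a family, a maximal set of nonempty members with
disjoint variables has fewer than $q$ elements.  Hence there are at most $2qw$
literals such that every nonempty member contains one of them.  The members
containing a given literal remain sunflower-free when it is deleted.  Thus
$\varphi(0)=1$ and $\varphi(i)\leq1+2qw\,\varphi(i-1)$, so
$\varphi(w)\leq(3qw)^w$.

Each value of $F_g$ is determined by its intersection with the catalogue.
These intersections form a chain, which bounds the number of updates.  The
bound on marks follows because each term has at most $w$ variables.
\end{proof}

\begin{lemma}[Empty output family]
\label{lem:output}
The final family of the output gate is empty.
\end{lemma}

\begin{proof}
Consider the closures taken at the leaves, in the updates, and in the final
equations.  There are at most $s(h+2)$ of them.  Build each one by adding
extensions and cores one at a time.  There are $2^{O(b^{4/3})}$ terms, so
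$2^{O(b^{4/3})}$ sunflowers are used in total.  Call a total assignment
\emph{exceptional} if, for one of these sunflowers, it extends the core but no
member.  Each sunflower contributes probability at most
$(1-2^{-w})^q\leq\exp(-b^2)$.  The exceptional assignments therefore have
probability less than $2^{-w}$.

Let $y$ be unexceptional.  If $y$ extends a member of one of these closures,
it extends a member of the family being closed.  We claim that whenever $y$
extends a member of the final $F_g$, the player loses $g$ on the test input
given by $y$.  Proceed children first.  Leaves and plain gates are immediate.
In a component not owned by the player, use induction on the updates, starting
from the empty families.  In an owned component, the lost gates form the
greatest solution of the equations for losing.  The gates at which $y$ extends
a member of the final family form a post-fixed point of those equations, so
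they are all lost.

By Lemma~\ref{lem:tests}, the player never loses the output.  Every extension
of a term in its family would therefore be exceptional.  But the extensions of
a term have probability at least $2^{-w}$.
\end{proof}

\subsection{Schedules and Crossing}

Put $L=hb^3$ and $\Lambda=\lfloor n/(2h)\rfloor$.  A \emph{run} of a set of
positions is a maximal interval contained in it.  A run is \emph{long} if it
has at least $L$ positions.  The \emph{window} of $a$ is
$W(a)=[a-L,a+L]\cap[1,\ell]$.

\begin{definition}[Crossing]
\label{def:crossing}
A \emph{schedule} is a finite sequence $S_1,S_2,\ldots$ of subsets of
$\{0,1\}^b$, each of size at most $h$.  Given a walk, index $i$ \emph{touches}
a set of positions if $\omega_a\in S_i$ for some $a$ in that set.  The schedule
\emph{crosses} the walk if there are a position $p$ and sets
$Z_i\subseteq[p,\ell]$ satisfying the following conditions.
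\begin{enumerate}
\item[(C1)] If $p<a\leq\ell$ and exactly one of $a-1,a$ lies in $Z_i$, then
$\omega_a\in S_i$.
\item[(C2)] If $a\in Z_i$, then $i$ touches $W(a)$, or $a$ lies in a long run
of some $Z_{i'}$ with $i'<i$.
\item[(C3)] Some $Z_i$ has a run with at least $\Lambda$ positions.
\end{enumerate}
\end{definition}

The next lemma rests on the observation, also central to~\cite{eppstein}, that
a fixed sequence is slow to follow a random path.  Here runs may start anywhere
and merge, so the observation must be applied at every scale.

\begin{lemma}[Short schedules rarely cross]
\label{lem:crossing}
A fixed schedule with $M$ nonempty sets crosses a uniformly random regular
walk with probability at most $QM/n^2$.
\end{lemma}

\begin{proof}
We take an unconditioned random walk and bound the probability that it is both
regular and crossed.  Call the multiples of $4L$ in $[1,\ell]$ \emph{sample
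points}.  Their windows depend on disjoint sets of bits.  A given index
touches a given window with probability at most $\pi=3Lh/n$.

\emph{Blocks.}
For each $D\in\{L,2L,4L,\ldots\}$ with $D\leq\ell$, divide $[1,\ell]$ into
consecutive \emph{blocks} of $D$ positions, the last possibly shorter.  Each
such block $B$ has \emph{weight} $D$.  Let $I_B$ be the set of indices touching
the positions whose distance from $B$ is in $(3D,8D]$.  Add one more block
$B_0=[1,\ell]$ of weight $\ell$, and let $I_{B_0}$ consist of the indices of
all nonempty sets.  The total weight is at most $4b\ell$.  For every block $B$
of weight $D$, we have $\mathbb E|I_B|\leq10DhM/n$.  Moreover, $I_B$ is
independent of the windows of the sample points in $B$.

A \emph{chain} in $B$ consists of sample points $a_1<\cdots<a_m$ in $B$ and a
strictly increasing or strictly decreasing sequence $i_1,\ldots,i_m$ in $I_B$,
such that $i_t$ touches $W(a_t)$ for all $t$.  Put
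$\delta=\Lambda/(128LhRb\ell)$, so that $1/\delta\leq Q$.  Call $B$
\emph{heavy} if it has a chain of length $m=\lceil\delta D\rceil$.  Given
$I_B$, this has probability at most
\[
\min\left\{1,\ 2\binom Dm\binom{|I_B|}m\pi^m\right\}
\leq
\min\left\{1,\ 2\left(\frac{8D|I_B|\pi}{m^2}\right)^{m}\right\}
\leq\frac{16D|I_B|\pi}{m^2}.
\]
Taking expectations shows that $B$ is heavy with probability at most $QM/n^2$.

Call a sample point $a$ \emph{pinned} if some $S_i$ contains $\omega_\alpha$
and $\omega_\gamma$, where $a-4L<\alpha\leq a<\gamma\leq a+4L$ and
$\gamma-\alpha\geq L$.  These two bases are independent, so $a$ is pinned with
probability at most $16L^2h^2M/n^2$.  Let $Y$ be the number of pinned points
plus the total weight of the heavy blocks.  Then
$\mathbb EY\leq Q\ell M/n^2$.

\emph{A crossed regular walk has large $Y$.}
Take $p$ and the sets $Z_i$ from Definition~\ref{def:crossing}.  The run in
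(C3) contains at least $\Lambda/(8L)$ sample points.  For each such point $a$,
let $\tau(a)$ be the least $i$ for which $a$ lies in a long run of $Z_i$, and
let $[\alpha,\beta]$ be that run.  By (C2), $\tau(a)$ touches $W(a)$.  For any
other such point $a'$, minimality gives
\begin{equation}
\label{eq:order}
\tau(a')\leq\tau(a)\qquad\text{if }a'\in[\alpha,\beta].
\end{equation}

If $\alpha=p$, assign $a$ to $B_0$ as a \emph{left point}.  Otherwise, if
$\beta=\ell$, assign it to $B_0$ as a \emph{right point}.  In the remaining
case, (C1) puts both $\omega_\alpha$ and $\omega_{\beta+1}$ in $S_{\tau(a)}$.
Let $\rho=\max(a-\alpha,\beta-a)$.  If $\rho<4L$, then $a$ is pinned.  If
$\rho\geq4L$, choose $D\in\{L,2L,\ldots\}$ with $4D\leq\rho<8D$, and assign $a$
to the block of weight $D$ containing it.  It is a left point if
$\rho=a-\alpha$, and a right point otherwise.

Every point $a$ assigned to a block $B$ has $\tau(a)\in I_B$.
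By~\eqref{eq:order}, $\tau$ is nondecreasing on the left points of $B$ and
nonincreasing on its right points.  By regularity, one index touches the
windows of at most $hR$ sample points.  Hence a block of weight $D$ that is
not heavy receives at most $2hR\delta D$ points.  All such blocks together
receive at most $8hR\delta b\ell=\Lambda/(16L)$ points.  The remaining points
are pinned or lie in heavy blocks, so $Y\geq\Lambda/(16L)$.  Since
$L\ell/\Lambda\leq Q$, Markov's inequality completes the proof.
\end{proof}

\begin{definition}[Schedule of a layer]
\label{def:schedule}
Given all paths, run the approximate evaluation for both players.  For layer
$j$, take the player who does not own it.  List, in order, that player's
updates at plain gates and in components owned by that player.  Suppose that
the $i$th listed update is at gate $g_i$.  Let $S_i$ consist of the bases of
all $u$ such that $y_j(u)$ is a mark of $g_i$ or of one of its children.  Layer
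$j$ is \emph{crossed} if this schedule crosses the walk of $P_j$.
\end{definition}

The schedule of layer $j$ depends only on paths of the opposite parity.  In
particular, it does not depend on $P_j$.

\begin{lemma}[Choice of paths]
\label{lem:paths}
There are paths $P_1,\ldots,P_k$ with the following properties.
\begin{enumerate}
\item[(a)] If every variable $y_j(u)$ of a catalogue term has $u\in P_j$, then
the term has at most $w/2$ variables.
\item[(b)] Let $j<k$, and let $H$ be a set of at most $h$ positions.  Every
interval of $L$ positions contains some $a$ for which $[p',p'+\Lambda)$ is
disjoint from $H$, where $p'=p_{j+1}(\omega_{j,a})$.
\item[(c)] At most $Qs/n^2$ layers are crossed.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the paths independently as in Definition~\ref{def:paths}.

For (a), fix one player's paths, and hence that player's catalogues.  Their
variables belong to the other player's layers.  Given the walks of those
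layers, $m$ specified vertices all lie on their paths with probability at most
$K^{-m}$.  Thus (a) fails with probability at most
$2shK^{-w/2}\leq2h/n=o(1)$.

For (b), fix $P_{j+1}$ and $H$.  Distinct bases have distinct entry positions,
so at most $h\Lambda\leq n/2$ bases violate the condition.  An interval of $L$
positions of an unconditioned walk contains $hb^2$ independent uniform bases.
Thus (b) fails with probability at most $2k\ell(\ell+1)^h2^{-hb^2}=o(1)$.

For (c), let $M_j$ count the nonempty sets in the schedule of layer $j$.  By
Lemma~\ref{lem:history}, there are at most $2sh$ updates, and each contributes
a nonempty set to at most $h$ layers.  Hence $\sum_jM_j\leq2sh^2$.  Apply
Lemma~\ref{lem:crossing} to each layer, conditioning on the paths of the
opposite parity.  The expected number of crossed layers is at most $Qs/n^2$.
After doubling $Q$, property (c) holds with probability at least $1/2$.
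\end{proof}

\section{Size Properties}
\label{sec:size}

This section proves the circuit hierarchy and then matches it with a rewriting
procedure for programs.

\subsection{The Alternation Hierarchy}

\begin{theorem}[Cost of missing alternations]
\label{thm:main}
Fix $c\geq1$.  Let $n$ be a sufficiently large power of two, and let
$0\leq d<k\leq n^c$.  Every staged circuit for $f_{n,k}$ with alternation at
most $d$ has size at least
\[
(k-d)\,n^2\big/2^{O((\log n)^{2/3})}.
\]
\end{theorem}

\begin{proof}
We may assume that the size $s$ is at most $kn^2\leq n^{c+2}$.  Fix paths as
in Lemma~\ref{lem:paths}.

\emph{Disputed gates.}
Let $z$ assign a colour to every vertex of $P_j$ in every layer $j$, and to no
other vertex.  Suppose that $F_1$ and $F_2$ are values taken at any two gates
in one player's evaluation.  If $z$ extends members of both, it extends
minimal members of both.  By Lemma~\ref{lem:paths}(a), their union is a term,
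and it belongs to $F_1\cap F_2$.  Therefore
\begin{equation}
\label{eq:split}
\begin{aligned}
z\text{ avoids }F_1\cap F_2
 &\ \Longrightarrow\ z\text{ avoids $F_1$ or $F_2$},\\
z\text{ avoids }\cl(F_1\cup F_2)
 &\ \Longrightarrow\ z\text{ avoids $F_1$ and $F_2$}.
\end{aligned}
\end{equation}
Say that $z$ \emph{disputes} a gate if it avoids the final families of both
players there.  This depends only on the values of $z$ at the marks of the
gate.  By Lemma~\ref{lem:output}, every $z$ disputes the output.

A \emph{trace} is a sequence of positions $(a_1,\ldots,a_j)$, with
$0\leq j\leq k$, such that $a_i\geq t_i$ for all $i$.  Here $t_1=p_1(0^b)$ and
$t_{i+1}=p_{i+1}(\omega_{i,a_i})$.  Let $z(a_1,\ldots,a_j)$ give colour $1$ to
the positions $[t_i,a_i]$ of $P_i$ for $i\leq j$, and colour $0$ to all other
path vertices.  For $j\leq k$, a trace $\vec a$ of length $j-1$, and a gate
$g$, put
\[
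\Delta_g(\vec a)=\{a\in[t_j,\ell]\mid z(\vec a,a)\text{ disputes }g\}.
\]

If $g$ is a leaf, then $|\Delta_g(\vec a)|\leq1$.  To see this, note first
that constants are never disputed.  If $z$ disputes $x_i(e,o)$, then
$e\in P_i$ and $o$ is an entry of $P_{i+1}$, since otherwise one family
contains the empty term.  All colours in that row of
Definition~\ref{def:tests} are then assigned by $z$.  It follows that $z$ cuts
$e$ and gives $o$ colour $0$.  Likewise, a disputed $x_0(o)$ names an entry of
colour $0$, and a disputed $x_k(e)$ names a cut edge of $P_k$.  Under
$z(\vec a,a)$, the entries at $t_1,\ldots,t_j$ have colour $1$.  The only cut
path edges are those leaving $a_1,\ldots,a_{j-1},a$ in their respective
layers.  So a disputed leaf names the edge leaving position $a$ of $P_j$, and
this determines $a$.

\emph{Rich and poor gates.}
Call a gate $g$ \emph{$j$-rich} if there is a sequence of gates, one for each
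uncrossed layer $i\geq j$ in increasing order, with two properties.  First,
the gate for layer $i$ lies in a component owned by the owner of layer $i$.
Second, each gate is reachable from its predecessor, and the first from $g$,
by zero or more edges.  Otherwise call $g$ \emph{$j$-poor}.  Children of
$j$-poor gates are $j$-poor, and no gate is $(k+1)$-poor.  We prove the
following by downward induction on $j=k,\ldots,1$.
\begin{quote}
$(\ast_j)$\quad If $g$ is $j$-poor and $\vec a$ is a trace of length $j-1$,
then every run of $\Delta_g(\vec a)$ has fewer than $\Lambda$ positions.
\end{quote}
Fix $j$ and $\vec a$.

\emph{Passing to the next layer.}
We first show that $\Delta_g(\vec a)$ has no long run if $g$ is $(j+1)$-poor.
This is vacuous for $j=k$.  Let $j<k$ and suppose that there is a long run.
Let $H$ be the set of positions of $P_{j+1}$ whose variables are marks of $g$.
By Lemma~\ref{lem:paths}(b), the run contains some $a$ for which
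$[p',p'+\Lambda)$ misses $H$, where $p'=p_{j+1}(\omega_{j,a})$.  This interval
lies in $[1,\ell]$ because $p'\leq\ell-n$.  For every $a'$ in it, the
colourings $z(\vec a,a,a')$ and $z(\vec a,a)$ agree on the marks of $g$.  Hence
$[p',p'+\Lambda)\subseteq\Delta_g(\vec a,a)$, contradicting $(\ast_{j+1})$.

If layer $j$ is crossed, then $j$-poor and $(j+1)$-poor mean the same.  Since
$L\leq\Lambda$, statement $(\ast_j)$ follows in this case.

\emph{An uncrossed layer.}
Suppose that layer $j$ is uncrossed.  Let $O$ be its owner and $O'$ the other
player.  Call a gate \emph{terminal} if it is a leaf or lies in a component
owned by $O$.  A $j$-poor gate in such a component is $(j+1)$-poor, since it
can itself serve as the gate for layer $j$.  By the preceding steps,
\begin{equation}
\label{eq:terminal}
\text{$\Delta_g(\vec a)$ has no long run if $g$ is terminal and $j$-poor.}
\end{equation}

Consider the updates of $O'$ listed in Definition~\ref{def:schedule}.  Suppose
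that update $i$ assigns the family $F^i$ to $g_i$.  If $g_i$ is $j$-rich, put
$Z_i=\emptyset$.  Otherwise, let $Z_i$ be the set of $a\in[t_j,\ell]$ for which
$z(\vec a,a)$ avoids both $F^i$ and the final family of $O$ at $g_i$.  We check
(C1) and (C2) with $p=t_j$.

The colourings $z(\vec a,a-1)$ and $z(\vec a,a)$ differ only at position $a$
of $P_j$.  If a family at some gate distinguishes them, the variable at that
position is a mark of the gate.  This gives (C1).

For (C2), let $a\in Z_i$.  At $g_i$, one player takes an intersection and the
other takes the closure of a union.  By~\eqref{eq:split}, there is a child
$g'$ at which $z(\vec a,a)$ avoids both the final family of $O$ and the family
held by $O'$ just before update $i$.  This child is $j$-poor.  If $g'$ is
terminal, the latter family is already final, so $a$ lies in
$Z':=\Delta_{g'}(\vec a)$.  If $g'$ is not terminal, that family was assigned
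by an earlier listed update $i'$, because the initial family of all terms
cannot be avoided.  In that case $a$ lies in $Z':=Z_{i'}$.

Let $[\alpha,\beta]$ be the run of $Z'$ containing $a$.  If it is long,
then~\eqref{eq:terminal} excludes the terminal case, and (C2) holds.  If it is
not long, it is not all of $[t_j,\ell]$.  Then $\alpha>t_j$ or $\beta<\ell$, so
position $\alpha$ or position $\beta+1$ carries a mark of $g'$.  That position
lies in $W(a)$.  Hence $i$ touches $W(a)$, and (C2) holds again.

Now suppose that a gate $g$ violates $(\ast_j)$.  By~\eqref{eq:terminal}, it
is not terminal.  The final family of $O'$ at $g$ is avoided by some
colouring, so it was assigned by a listed update $i$.  Then
$Z_i=\Delta_g(\vec a)$ gives (C3), and layer $j$ is crossed.  This
contradiction proves $(\ast_j)$.

\emph{Counting alternations.}
For the output gate and the empty trace, the set $\Delta_g$ is $[t_1,\ell]$,
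which has more than $\Lambda$ positions.  By $(\ast_1)$, the output is
$1$-rich.  The labels of the witnessing components form the alternating word
$\mu\nu\mu\cdots$ of length $k$, with the letters of the crossed layers
deleted.  Deleting a letter lowers the number of maximal constant segments of
a word by at most two.  Lemma~\ref{lem:paths}(c) now gives
$d\geq k-2Qs/n^2$, which is the required bound.
\end{proof}

\subsection{Barrier Removal and the Trade-off}

The matching upper bound is the standard unrolling of a fixed point, applied
to selected strata.

\begin{proposition}[Removal of selected barriers]
\label{prop:removal}
Let $\Pi$ have $k$ strata, of sizes $N_1,\ldots,N_k$, and let
$A\subseteq\{1,\ldots,k-1\}$.  There is an equivalent program with $k-|A|$
strata and size $O(|\Pi|+\sum_{i\in A}N_i^2)$.  It is signed if $\Pi$ is.
\end{proposition}

\begin{proof}
For each atom $p$ whose level is in $A$, we define an atom $\bar p$ that
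behaves as $\naf p$.  For an atom $a$, put $(\naf a)^\circ=a$.  Put
$a^\circ=\bar a$ if the level of $a$ is in $A$, and $a^\circ=\naf a$ otherwise.

Let $p$ have level $i\in A$ and rules $\rho_1,\ldots,\rho_m$.  Add the fact
$\bar p^{\,0}$ and, for $0\leq t<N_i$ and each rule $\rho$ for $p$, the rules
\[
\begin{aligned}
\bar p^{\,t+1}&\leftarrow\bar\rho_1^{\,t},\ldots,\bar\rho_m^{\,t},\\
\bar\rho^{\,t}&\leftarrow\bar a^{\,t}
 &&\text{for each body atom $a$ of $\rho$ at level $i$},\\
\bar\rho^{\,t}&\leftarrow l^\circ
 &&\text{for each other body literal $l$ of $\rho$}.
\end{aligned}
\]
By induction on $i$ and $t$, we have $\bar p^{\,t}\in T$ iff the iteration
that constructs $U$ at level $i$ does not derive $p$ within $t$ rounds.  The
same holds with $T$ and $U$ exchanged.  Both iterations stop within $N_i$
rounds, so $\bar p=\bar p^{\,N_i}$ may replace $\naf p$ everywhere.

No atom with level in $A$ is now negated.  We may therefore merge level $i$
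with level $i+1$ for every $i\in A$.  To preserve a signing, give the new atoms
for $p$ the sign opposite to that of $p$.
\end{proof}

\begin{corollary}[Size versus strata]
\label{cor:tradeoff}
The following hold for ground stratified programs, with equivalence as defined
by support evaluation.
\begin{enumerate}
\item For $1\leq d\leq N$, every program of size $N$ has an equivalent with
$d$ strata and size $O(N^2/d)$.
\item Fix $\varepsilon>0$.  For $1\leq d\leq N^{1-\varepsilon}$, there is a
program of size at most $N$ with $2d$ strata whose equivalents with $d$ strata
all have size at least $N^{2-o(1)}/d$.
\item Fix $k\geq2$ and put $N=|\Pi_{n,k}|$.  The program $\Pi_{n,k}$ has $k$
strata, and every equivalent with $k-1$ strata has size at least
$N^{2-o(1)}$.
\end{enumerate}
The lower bounds hold even if the rewriting preserves only $f_\Pi$.
\end{corollary}

\begin{proof}
For 1, apply Proposition~\ref{prop:removal} with
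$A=\{i<k\mid N_i\leq N/d\}$.  Fewer than $d$ strata are larger than $N/d$, so
$k-|A|\leq d$.  Also, $\sum_{i\in A}N_i^2\leq N^2/d$.

By Lemma~\ref{lem:circuit} and Theorem~\ref{thm:main}, a program $\Pi$ with
$d<k\leq n^c$ strata and $f_\Pi=f_{n,k}$ has size at least $(k-d)n^2/Q$.  Since
$|\Pi_{n,k}|\leq knQ$, this gives 3.  For 2, take $k=2d$ and the largest power
of two $n$ with $|\Pi_{n,k}|\leq N$.  Then $n=(N/d)^{1-o(1)}$, and $k\leq n^c$
for a constant $c$ depending only on $\varepsilon$.  The lower bound is
$dn^2/Q=N^{2-o(1)}/d$.
\end{proof}

\section{Realization in \textsc{Monir}}
\label{sec:monir}

This section transfers the hierarchy to \textsc{Monir}~\cite{monir}.  Only its
factual rules matter here, because normative rules never write factual
support.

A factual rule $\kappa\leadsto l$ adds support for the literal $l$ when
$\kappa$ is positive, and support against $l$ when $\kappa$ is negative.  The
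body is a conjunction of literals and counts.  A conjunction is positive if all
its conjuncts are, and negative if at least one is.  Consider a count
$\countop_{[\alpha,\beta]}$ with $m$ arguments, of which $m^+$ are positive and
$m^-$ negative.  It is positive iff $\alpha\leq m^+\leq\beta$, and negative iff
$m^+>\beta$ or $m-m^-<\alpha$.  With vacuous bounds omitted, these clauses are
Boolean equations on support bits.  Their only nonmonotone parts are the
\emph{upper-bound tests} $m^+\leq\beta$ with $\beta<m$.

A rule base is \emph{admissible} if its rules can be ranked so that no writer
of an atom is above a reader of it.  The writer must be strictly below the
reader if the atom occurs in a count with $\beta<m$.  Saturation proceeds rank
by rank.  The \emph{strata} are the ranks used by the pointwise least such
ranking, the least-barrier witness of~\cite{monir}.  Size is again the number
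of atom occurrences.

\begin{definition}[Persistent realization]
Let $\mathcal B$ be an admissible rule base in which no evidence atom heads a
rule.  It \emph{realizes} $f:\{0,1\}^X\to\{0,1\}$ if saturation from
$\{(+,x)\mid\xi_x=1\}$ produces $(+,\goal)$ exactly when $f(\xi)=1$.  It is
\emph{persistent} if every dependency path in the bit equations from
$(+,\goal)$ to an evidence bit passes through an even number of upper-bound
tests.
\end{definition}

If the only normative rule is $\top\Rightarrow\mathsf F(\goal)$, then the
reference policy of~\cite{monir} returns $\mathsf{noncompliant}$ exactly when
$(+,\goal)$ is produced.

\begin{theorem}[Barrier hierarchy for persistent rule bases]
\label{thm:monir}
Fix $c\geq1$.  Let $n$ be a sufficiently large power of two, and let
$1\leq d\leq k\leq n^c$.  Some persistent rule base with at most $d$ strata and
size at most $(kn+(k-d)n^2)\,n^{o(1)}$ realizes $f_{n,k}$.  Every persistent
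rule base with at most $d$ strata that realizes $f_{n,k}$ has size at least
$(k-d)\,n^{2-o(1)}$.
\end{theorem}

\begin{proof}
For the upper bound, apply Proposition~\ref{prop:removal} to $\Pi_{n,k}$ with
$|A|=k-d$.  The result is a signed program of the stated size.  Let $z_0$ be a
fresh atom that never receives support.  Replace each rule $\rho$ with head
$p$ by
\[
\kappa_\rho\leadsto a_\rho,
\qquad
\countop_{[1,2]}(a_\rho,z_0)\leadsto p .
\]
Here $a_\rho$ is fresh, and $\kappa_\rho$ is the body of $\rho$ with each
$\naf a$ replaced by $\countop_{[0,0]}(a)$.  The second body is never negative,
and it is positive iff $\kappa_\rho$ is.  Positive support therefore
reproduces the two-valued model of the program.  Its levels give an admissible
ranking with at most $d$ ranks, and its signing gives persistence.

For the lower bound, we may assume that $d<k$ and that the rule base has size
$N\leq n^{c+2}$.  Compute the thresholds in each count by Batcher's sorting
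network, which has $O(m\log^2(2m))$ monotone gates on $m$
inputs~\cite{batcher}.  The bit equations become a circuit with $O(Nb^2)$
gates and one negation for each upper-bound test.  By admissibility, no
negation lies on a cycle.  Every bit read by a rule is written only at the
same or a lower rank, and every bit in an upper-bound test only at a lower
rank.  Saturation thus takes the least solution in each component, children
first.

Add a complemented copy of each gate, exchanging $\wedge$ with $\vee$ and
least solutions with greatest solutions.  Replace each negation by a wire into
the other copy, and discard the gates not reachable from $(+,\goal)$.  By
persistence, no complemented evidence bit remains.  Setting the negative
evidence bits to $0$ gives a staged circuit for $f_{n,k}$.  A path between
components with different labels passes through an upper-bound test, and so
descends to a lower rank.  The alternation is therefore at most $d$.
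Theorem~\ref{thm:main} gives $Nb^2\geq(k-d)n^2/Q$, as required.
\end{proof}

\end{document}
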